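# THE NUMBER OF COVARIATE TOTALS THAT A FINELY STRATIFIED SURVEY CAN USE

Claude

*Autonomous unpublished manuscript*

**Abstract:** Generalized regression estimation requires only the population totals of the covariates. We determine how many totals can be used when a sample of size $n$ contains a bounded number of units from each of many strata, with comparable inclusion probabilities bounded away from one. The benchmark is the regression estimator with the true coefficient. Risk is measured in the worst case over a class of fixed and random populations with $p\le n$ well-conditioned covariates of bounded leverage, and no regression model is assumed. The answer depends on the degrees of freedom $\nu$ of the design, defined through the minimax error in estimating the variance of the Horvitz–Thompson estimator. If each stratum has bounded size or is sampled in an approximately symmetric way, the normalized minimax squared distance to the benchmark is of order $\min\{1,\,p/n+p^2/(n\nu)\}$. The benchmark is then attainable if and only if $p=o\{(n\nu)^{1/2}\}$, and a corrected regression estimator attains it. For arbitrary within-stratum designs, more than order $n^{1/2}$ totals can be used if and only if $\nu\to\infty$. In contrast, one additional vector of totals, taken over a random half of the strata, always permits $p=o(n)$.

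**Key words and phrases:** Auxiliary information, degrees of freedom, high dimension, minimax risk, model-assisted, stratified sampling, variance estimation.

## 1. Introduction

Censuses and registers often supply a survey with covariate totals but not with unit records. The generalized regression (GREG) estimator of Cassel, Särndal and Wretman (1976) is suited to this situation, because it uses the nonsampled units only through those totals. With a fixed number of covariates, it is asymptotically equivalent to the oracle estimator that uses the true regression coefficient.

Ta et al. (2020) asked whether this remains true when the number of covariates $p$ grows with the sample size $n$. For independent and identically distributed units following a linear model, they proved the equivalence for weighted least squares when $p/n\to0$, and for the Lasso under a sparsity condition. They also stressed that results requiring the covariates of every unit have limited application. Related work includes Chauvet and Goga (2022) on calibration, and Eustache, Dagdoug and Haziza (2025) and Bouhadra and Dagdoug (2026) on variance estimation.

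Without a model, the design bias of the GREG estimator can exceed its standard error once $p$ is much larger than $n^{1/2}$. Bias corrections are available for randomized experiments (Lei and Ding (2021); Lu, Yang and Wang (2023); Gu, Liu and Ma (2025)). Sample splitting is another remedy (Wager et al. (2016); Sanguiao Sande and Zhang (2021)), and An et al. (2026) give a general theory of it for surveys. These results are set in frameworks where the covariates are known for all units. Mickey (1959) constructed exactly unbiased regression estimators from totals alone. None of these works determines the best that can be done with totals under a given design.

We study this question for many small strata, the setting of Krewski and Rao (1981). We also allow one sampled unit per stratum, as at the first stage of several national surveys (Karim (2026)). The answer comes from a problem that involves no covariates. Let $1/\nu$ be the normalized minimax mean squared error for estimating the variance of the Horvitz–Thompson estimator, with $\nu$ capped at $n$. For strata that are bounded in size or approximately symmetric, we show that the oracle can be matched uniformly over our population class exactly when
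$$p=o\{(n\nu)^{1/2}\}.$$
Thus, a design that is poor for variance estimation also limits point estimation, by an amount that we identify up to constants. The lower bound applies to every estimator, even when the whole design and all stratum labels are known. It uses random populations whose units are dependent within strata, so it does not contradict Ta et al. (2020).

Section 2 constructs the estimator, and Section 3 gives the minimax results. Section 4 evaluates $\nu$ for several designs. It also gives a Gaussian example in which the oracle has no error, yet no estimator based on totals is appreciably better than the Horvitz–Thompson estimator. The proofs of the theorems are in the Supplementary Material that follows Section 5.

## 2. The Corrected Generalized Regression Estimator

A population $U$ of $N$ units is divided into strata $U_1,\ldots,U_H$ of sizes $N_h$. Samples $S_h\subset U_h$ of fixed sizes $n_h$ are drawn independently, and $S=\bigcup_hS_h$ has size $n$. Let $f=n/N$, and let $\pi_i$ and $\pi_{ij}$ be the inclusion probabilities, with $\pi_{ii}=\pi_i$. For a constant $k\ge2$, we assume the following.

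**(A1)** $1\le n_h\le k$ for all $h$, and $f/k\le\pi_i\le\min(kf,\,1-1/k)$ for all $i$.

Unit $i$ has a study value $y_i$ and a covariate vector $x_i\in R^p$, which may include a constant. These values may be fixed or random. Expectations refer jointly to the population, the design and any randomization in the estimator. Put
$$\Sigma=\frac1N\sum_{i\in U}E(x_ix_i^T),\qquad b=\frac1N\sum_{i\in U}E(x_iy_i),\qquad\beta=\Sigma^{-1}b .$$
We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_r$ for the $L^r$ norm of a random variable. For a constant $K\ge7$, let $\mathcal P_p$ be the class of populations satisfying the following conditions.

**(A2)** The values in different strata are independent, and the values are independent of $S$.

**(A3)** The eigenvalues of $\Sigma$ lie in $[1/K,K]$, and $E\|x_i\|^2\le Kp$ for all $i$.

**(A4)** $\|a_0y_i+a^Tx_i\|_8\le K\|a_0y_i+a^Tx_i\|_2<\infty$ for all $i$, $a_0$ and $a$.

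For a fixed finite population, (A2) and (A4) hold automatically. The study variable is then arbitrary, and $\beta$ is the census least squares coefficient. Condition (A4) also holds for Gaussian variables. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on $k$ and $K$, unless stated otherwise. Under (A1), $H\asymp n$, $N_h\asymp1/f$ and $N_h\ge2$.

Let $Y$, $X$ and $X_h$ be the totals of $y_i$ over $U$, of $x_i$ over $U$, and of $x_i$ over $U_h$. Their Horvitz–Thompson estimators are $\hat Y_{\rm ht}=\sum_{i\in S}y_i/\pi_i$, $\hat X_{\rm ht}$ and $\hat X_h$. The oracle estimator and our unit of risk are
$$\hat Y^*=\hat Y_{\rm ht}+\beta^T(X-\hat X_{\rm ht}),\qquad\Lambda_y=\frac1f\sum_{i\in U}Ey_i^2 .$$
Both $E(\hat Y_{\rm ht}-Y)^2$ and $E(\hat Y_{\rm ht}-\hat Y^*)^2$ are at most $k^2\Lambda_y$.

To estimate $\beta$, toss a fair coin for each stratum. If it shows heads, choose a training unit $i_h$ uniformly from $S_h$. The set $A$ of training units contains unit $i\in U_h$ with probability $q_i=\pi_i/(2n_h)$. Fix an infinitely differentiable, compactly supported function $F$ with $F(t)=1/t$ on $[1/K,K]$, and define
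$$\hat\Sigma=\sum_{i\in A}\frac{x_ix_i^T}{Nq_i},\qquad\hat b=\sum_{i\in A}\frac{x_iy_i}{Nq_i},\qquad\hat\beta=F(\hat\Sigma)\hat b.\tag{2.1}$$
This is weighted least squares whenever the eigenvalues of $\hat\Sigma$ lie in $[1/K,K]$. Let $\hat\beta_{-h}$ be (2.1) computed from $A\setminus U_h$.

If the stratum totals were known, $\hat Y_{\rm ht}+\sum_h\hat\beta_{-h}^T(X_h-\hat X_h)$ would be design-unbiased. Given $X$, this expression involves $X_h$ only through $(\hat\beta-\hat\beta_{-h})^TX_h$. The first factor is small, so a crude estimate of $X_h$ suffices, provided that it is nearly unbiased *given the training unit*. For symmetric weights $g_{ij}$ on pairs of units in the same stratum, we therefore define
$$\hat Y_g=\hat Y_{\rm ht}+\hat\beta^T(X-\hat X_{\rm ht})+\sum_h(\hat\beta-\hat\beta_{-h})^T(\hat X_h-\tilde X_h),\qquad\tilde X_h=\pi_{i_h}\sum_{j\in S_h}g_{i_hj}\,x_j .\tag{2.2}$$
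The sum over $h$ includes only strata with a training unit. The estimator is linear in the $y_i$, and it uses no auxiliary information other than $X$. The quality of the weights is measured by
$$\kappa(g)=1+\max_h\max_{i\in U_h}\frac1{N_h^3}\sum_{j\in U_h}\pi_{ij}g_{ij}^2+\sum_h\frac{\|B_h\|^2}{N_h^2},\qquad B_h=(1-\pi_{ij}g_{ij})_{i,j\in U_h}.\tag{2.3}$$
Let $\kappa=\inf_g\kappa(g)$. This is a convex program that involves only the design. Taking $g=0$ shows that $1\le\kappa\le1+H$.

For comparison, suppose that the covariate totals $X_{(1)}$ and $X_{(2)}$ over the heads and the tails strata are both available. Choose a training unit in every stratum, and compute (2.1) separately from the two groups. The usual cross-fitting construction gives
$$\hat Y_{\rm split}=\hat Y_{\rm ht}+\hat\beta_{(2)}^T(X_{(1)}-\hat X_{(1)})+\hat\beta_{(1)}^T(X_{(2)}-\hat X_{(2)}).$$

**Theorem 1.** *Assume* (A1)–(A4) *and $p\le n$.*

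(a) *For every choice of symmetric weights $g$,*
$$E(\hat Y_g-\hat Y^*)^2\lesssim\Big\{\frac pn+\kappa(g)\frac{p^2}{n^2}\Big\}\Lambda_y .$$
*If all $\pi_{ij}>0$ and $g_{ij}=1/\pi_{ij}$, then $\hat Y_g$ is exactly design-unbiased.*

(b) $E(\hat Y_{\rm split}-\hat Y^*)^2\lesssim(p/n)\Lambda_y$.

By Jensen's inequality, (a) also holds for the average of $\hat Y_g$ over any number of training sets. If the bound is $o(\Lambda_y)$ and $\hat Y^*-Y$ is asymptotically normal with variance of order $\Lambda_y$, then $\hat Y_g-Y$ has the same limiting distribution.

## 3. The Number of Usable Totals

A *totals-only estimator* is any function, possibly randomized, of the design, $S$, $\{(x_i,y_i):i\in S\}$ and $X$. Define
$$R_p=\inf_T\ \sup_{\mathcal P_p:\,\Lambda_y>0}\frac{E(T-\hat Y^*)^2}{\Lambda_y},$$
where the infimum is over totals-only estimators. Let $R_p^{\rm frame}$ be the same quantity when $T$ may use $x_i$ for every $i\in U$.

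Now ignore the covariates. For a fixed $y\in R^N$, let $V(y)$ be the design variance of $\hat Y_{\rm ht}$, and set
$$\omega=\inf_{\hat V}\sup_{y\ne0}\frac{E\{\hat V-V(y)\}^2}{(N^2/n)^2\,N^{-1}\sum_{i\in U}y_i^4},\qquad\nu=\min(n,1/\omega).\tag{3.1}$$
Here $\hat V$ is any function of $S$ and the sampled $y_i$. A chi-squared variance estimator with $\nu$ degrees of freedom has relative variance $2/\nu$, so we call $\nu$ the degrees of freedom of the design.

**Theorem 2.** *Assume* (A1), *$1\le p\le n$, and the following condition:*

**(A5)** *For each $h$, either $N_h\le k$, or there is a transitive group of permutations $\gamma$ of $U_h$ such that $\pi_{\gamma i,\gamma j}\le k\pi_{ij}$ for all $\gamma$ and all $i,j\in U_h$.*

*Then we have the following conclusions.*

(a) $\kappa\asymp n/\nu$.

(b) *The minimax risks satisfy*
$$R_p\asymp\min\Big\{1,\ \frac pn+\frac{p^2}{n\nu}\Big\},\qquad R_p^{\rm frame}\asymp\frac pn .\tag{3.2}$$
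*In particular, $R_p\to0$ if and only if $p=o\{(n\nu)^{1/2}\}$. The result for $R_p^{\rm frame}$ does not require* (A5).

(c) *There are constants $c,C>0$ with the following property. If $\rho=p^2/(n\nu)\ge C$, then for every totals-only estimator $T$, some population in $\mathcal P_p$ has*
$$E(T-Y)^2>c\,\big\{E(\hat Y_{\rm ht}-Y)^2+\rho\,E(\hat Y^*-Y)^2\big\}.\tag{3.3}$$

After enlarging $k$, condition (A5) holds for every design satisfying (A1) whose sampling fraction is bounded away from zero. For any sampling fraction, it holds in strata with $n_h=1$ and in strata with $\pi_{ij}\asymp\pi_i\pi_j$ for $i\ne j$. Unequal probabilities are allowed in each case.

The rate of $R_p$ is attained by $\hat Y_g$ with $\kappa(g)\le2\kappa$, or by $\hat Y_{\rm ht}$ when the minimum in (3.2) equals one. Part (c) shows that failure to match the oracle is a real loss in estimating $Y$. Beyond the threshold, every estimator is worse than the oracle by a factor of order at least $\rho$ on some population.

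The reason for the connection is as follows. For a fixed population, the bias of the GREG estimator is minus the sum of the $p$ design covariances between the coordinates of $\hat\beta$ and those of $\hat X_{\rm ht}$. This sum can be $p/n^{1/2}$ standard errors, much as biases accumulate in the separate ratio estimator (Cochran (1977)). Design covariances can be estimated to relative accuracy $\nu^{-1/2}$, which leaves an error of $p/(n\nu)^{1/2}$ standard errors. Theorem 2 shows that no other method avoids this error.

Without (A5), we can still characterize the designs that are confined to order $n^{1/2}$ totals.

**Theorem 3.** *Assume only* (A1), *and let $1\le p\le n$.*

(a) *If $\nu\le\nu_0$, then $R_p\asymp\min(1,p^2/n)$, and Theorem* 2(c) *holds with $\rho=p^2/n$. The constants may depend on $\nu_0$.*

(b) *Along a sequence of designs with $n\to\infty$, there is a sequence $p$ with $p/n^{1/2}\to\infty$ and $R_p\to0$ if and only if $\nu\to\infty$.*

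## 4. Examples

### 4.1. Degrees of freedom of some designs

We consider four designs, each assumed to satisfy (A1).

(a) Any design with $\pi_{ij}\asymp\pi_i\pi_j$ for distinct units in a stratum.

(b) Stratified simple random sampling in which exactly $m$ strata have $n_h=1$.

(c) Each stratum consists of $M$ clusters of a common size, at least two. Two clusters are drawn by simple random sampling, and one unit is drawn at random from each.

(d) Each stratum consists of two equal halves, each with at least two units. With probability $1-r$, one unit is drawn at random from each half. With probability $r>0$, a simple random sample of size two is drawn from the stratum.

Table 1. Degrees of freedom and the necessary and sufficient condition for $R_p\to0$.

| Design | Order of $\nu$ | Condition |
|---|---|---|
| (a) | $n$ | $p=o(n)$ |
| (b) | $n/(1+m)$ | $p=o\{n/(1+m)^{1/2}\}$ |
| (c) | $\min(n,M^2)$ | $p=o\{\min(n,Mn^{1/2})\}$ |
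| (d) | $\max(1,nr)$ | $p=o\{\max(n^{1/2},nr^{1/2})\}$ |

All four designs satisfy (A5), so Table 1 follows from Theorem 2 once $\kappa$ is evaluated. For upper bounds on $\kappa$, take $g_{ij}=1/\pi_{ij}$ where $\pi_{ij}>0$. In (d), use $g=0$ instead if $nr<1$.

For lower bounds, suppose that no two of some $l\ge2$ units in $U_h$ can be sampled together. Then $B_h$ contains an all-ones submatrix of norm at least $l/3$, which settles (b) and (c). In (d), consider the corresponding submatrix within one half. By the Cauchy–Schwarz inequality, its average entry is $1-O[\{r\kappa(g)\}^{1/2}]$. Hence $\kappa\gtrsim\min(n,1/r)$. Design (d) shows that the existence of an unbiased variance estimator does not by itself permit more than order $n^{1/2}$ totals.

### 4.2. A Gaussian linear model

Divide $U$ into $n$ blocks of size $M\ge2$. Consider any design that selects one unit from each block, with $\pi_i=1/M$. This includes one-per-stratum sampling and systematic sampling.

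Fix $a\in(0,1/4]$. Let $\epsilon_1,\ldots,\epsilon_n$ be independent $N(0,1)$ variables, and let $a_h$ be $a+\theta\epsilon_h$ truncated to $[0,2a]$. Given these variables, generate the covariates independently over blocks and coordinates. Within block $h$, the values of each coordinate are jointly normal, with mean zero, variance one and common correlation $1-a_hM/(M-1)$. Finally, set
$$y_i=\beta^Tx_i+\epsilon_h,\qquad i\in U_h .$$
For every $\theta$, the sampled pairs are independent observations from the linear model with $N(0,I_p)$ covariates and independent $N(0,1)$ errors. Moreover, $\hat Y^*=Y$.

**Theorem 4.** *In this model, suppose that $p/(n\log n)^{1/2}\to\infty$ and $p/n\to0$. There are prior distributions for $(\beta,\theta)$ such that, with expectations also taken over the prior, every sequence of totals-only estimators satisfies*
$$\liminf_{n\to\infty}\frac{E(T-Y)^2}{E(\hat Y_{\rm ht}-Y)^2}\ge1-2a^{1/2},\qquad\text{whereas}\qquad\frac{E(\hat Y_{\rm split}-Y)^2}{E(\hat Y_{\rm ht}-Y)^2}\to0 .$$

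For small $a$, the overall totals are therefore almost useless, although $\beta$ can be estimated consistently. One more vector of totals removes almost all of the error. Irrelevant covariates can be appended to this example without affecting the lower bound. Hence, once units in a block may be dependent, a sparsity restriction of roughly $n^{1/2}$, like that in Theorem 2 of Ta et al. (2020), is needed for any totals-only estimator under these designs.

## 5. Discussion

For the designs in Theorem 2, the number of usable totals is of smaller order than the geometric mean of the sample size and the degrees of freedom, and any such number can be used. The limit can be raised at the design stage, by making all pairs of units reasonably likely to be sampled together. It can also be raised after sampling, by requesting totals over a random half of the strata. By Theorem 1(b) and (3.2), those totals give the same rate as the full frame.

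The results have several limitations. The lower bounds are worst-case statements, and a particular population may be much more favorable. Without (A5), we have the upper bound of Theorem 1 and the dichotomy of Theorem 3, but not the exact intermediate rate. We have not treated unbounded $n_h$, upper bounds for sparse models with $p>n$, or confidence intervals.

## Supplementary Material

### S1. Proof of Theorem 1

By homogeneity, assume that $\sum_iEy_i^2=N$. Then $\Lambda_y=N/f=n/f^2$ and $\|b\|\lesssim1$. Let $\mathcal D_h$ consist of the values in $U_h$, the sample $S_h$ and the training choice in that stratum. The $\mathcal D_h$ are independent. Put $\Sigma_h=\sum_{i\in U_h}E(x_ix_i^T)$. We use four facts.

First, for a fixed vector $a$, the variable $a^T(\hat X_h-X_h)$ has design mean zero, and (A1) gives
$$E\{a^T(\hat X_h-X_h)\}^2\le E(a^T\hat X_h)^2\lesssim f^{-1}a^T\Sigma_ha.\tag{S.1}$$

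Second, Minkowski's inequality, (A3) and (A4) give $(E\|x_i\|^8)^{1/4}\lesssim p$. By Hölder's inequality, any real or complex linear form $\ell_i$ in $(x_i,y_i)$ and any random variable $Z$ satisfy
$$E(|\ell_i|^2\|x_i\|^2Z^2)\lesssim p\,\|Z\|_8^2\,E|\ell_i|^2.\tag{S.2}$$

Third, let $u$ be a real or complex vector computed from the training data, and let $u_{-h}$ be its value without stratum $h$. With probability $1/2$, independently of the other strata, stratum $h$ has no training unit and $u=u_{-h}$. Hence
$$\sum_hE(u_{-h}^*\Sigma_hu_{-h})\le2\sum_hE(u^*\Sigma_hu)\lesssim N\,E\|u\|^2.\tag{S.3}$$
This also holds conditionally on $\mathcal D_l$ if the term $h=l$ is omitted.

Fourth, there is a finite measure $\mu$, depending only on $F$, such that for symmetric matrices $G$ and $G'$,
$$\|\{F(G+G')-F(G)\}u\|^2\lesssim\int\|G'e^{\mathrm itG}u\|^2\,\mu(dt).\tag{S.4}$$
To see this, write $F(x)=\int\hat F(s)e^{\mathrm isx}ds$ and use Duhamel's formula
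$$e^{\mathrm is(G+G')}-e^{\mathrm isG}=\mathrm i\int_0^se^{\mathrm i(s-t)(G+G')}G'e^{\mathrm itG}dt .$$
Then apply the Cauchy–Schwarz inequality with $\mu(dt)=\{\int_{|s|\ge|t|}|\hat F(s)|ds\}dt$.

*Step 1: the coefficient.* The estimators $\hat b$ and $\hat\Sigma$ are unbiased sums of independent terms, and $Nq_i\asymp n$. By (S.2), $E\|\hat b-b\|^2\lesssim p/n$ and $E\|(\hat\Sigma-\Sigma)u\|^2\lesssim(p/n)\|u\|^2$ for fixed $u$. Because $\beta=F(\Sigma)b$ and $F$ is bounded, (S.4) gives
$$E\|\hat\beta-\beta\|^2\lesssim p/n,\qquad E\|\hat b\|^2\lesssim1.\tag{S.5}$$

*Step 2: the effect of one stratum.* Let $\delta_h=\hat\beta-\hat\beta_{-h}$. For $i\in U_h$, let $\delta^{(i)}$ be its value when $i_h=i$. Put $u_{t,-h}=e^{\mathrm it\hat\Sigma_{-h}}\hat b_{-h}$. By (S.4),
$$\|\delta^{(i)}\|^2\lesssim\frac{\|x_i\|^2}{n^2}\Big\{y_i^2+\int|x_i^Tu_{t,-h}|^2\mu(dt)\Big\}.$$
Thus, for any function $Z$ of the values in $U_h$, (S.2) gives
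$$E\big(\|\delta^{(i)}\|^2Z^2\mid\mathcal D_l,\,l\ne h\big)\lesssim\frac p{n^2}\|Z\|_8^2\,s_i,\qquad s_i=Ey_i^2+\int u_{t,-h}^*E(x_ix_i^T)u_{t,-h}\,\mu(dt).\tag{S.6}$$
The matrix $e^{\mathrm it\hat\Sigma}$ is unitary, so (S.3) and (S.5) imply
$$\sum_iEs_i\lesssim N,\qquad\sum_hE\|\delta_h\|^2\lesssim p/n.\tag{S.7}$$
Using the conditional form of (S.3) and $E\|\hat b_{-l}\|^2\le2E\|\hat b\|^2$, we similarly obtain
$$\sum_{h\ne l}E(\|\delta_h\|^2\mid\mathcal D_l)\lesssim\frac pn\Big(1+\frac{\|x_{i_l}\|^2y_{i_l}^2}{n^2}\Big).\tag{S.8}$$
The last term is zero if stratum $l$ has no training unit.

*Step 3: decomposition.* For $i\in U_h$, put $r^{(i)}=\sum_j(B_h)_{ij}x_j$. Let $r_h=r^{(i_h)}$, or zero if there is no training unit. Then $\hat Y_g-\hat Y^*=-T_1-T_2+T_3$, where
$$T_1=\sum_h(\hat\beta_{-h}-\beta)^T(\hat X_h-X_h),\qquad T_2=\sum_h\delta_h^T(\tilde X_h-X_h+r_h),\qquad T_3=\sum_h\delta_h^Tr_h .$$

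Write $T_1=\sum_h\Delta_h$, and let $E_h$ denote integration over $\mathcal D_h$. Because $E_h\Delta_h=0$, for $h\ne l$ we have
$$E(\Delta_h\Delta_l)=E\{(\Delta_h-E_l\Delta_h)(\Delta_l-E_h\Delta_l)\}.$$
Moreover, $E_l\Delta_h$ is the best $L^2$ approximation to $\Delta_h$ that does not depend on $\mathcal D_l$. Therefore,
$$ET_1^2\le\sum_hE\Delta_h^2+\sum_l\sum_{h\ne l}E\{(\hat\beta_{-h}-\hat\beta_{-h,-l})^T(\hat X_h-X_h)\}^2 .$$
Apply (S.1), and then (S.3) with $u=\hat\beta-\beta$ and with $u=\delta_l$. By (S.5) and (S.7), $ET_1^2\lesssim(p/n)\Lambda_y$.

Because $n_h$ is fixed, $P(j\in S_h\mid i_h=i)=\pi_{ij}/\pi_i$. Given all the values and $A$, the terms of $T_2$ are therefore independent with mean zero. By (S.6) with $Z=\|x_j\|$, (2.3) and (S.7),
$$ET_2^2\le k\sum_h\sum_{i,j\in U_h}q_i\pi_i\pi_{ij}g_{ij}^2\,E(\|\delta^{(i)}\|^2\|x_j\|^2)\lesssim f^2\cdot\frac{\kappa(g)}{f^3}\cdot\frac{p^2}{n^2}\cdot N=\kappa(g)\frac{p^2}{n^2}\Lambda_y .$$

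For $T_3$, note that $\sum_{i\in U_h}\|r^{(i)}\|^2\le\|B_h\|^2\sum_{j\in U_h}\|x_j\|^2$. Also,
$$\sum_j|(B_h)_{ij}|\le N_h+\{n_h\pi_i\,\kappa(g)N_h^3\}^{1/2}\lesssim\kappa(g)^{1/2}/f .$$
These two inequalities give
$$\sum_hE\|r_h\|^2\lesssim p\kappa(g)/f^2,\qquad\max_i(E\|r^{(i)}\|^8)^{1/4}\lesssim p\kappa(g)/f^2.\tag{S.9}$$
By the Cauchy–Schwarz inequality,
$$T_3^2\le\sum_h\|\delta_h\|^2\|r_h\|^2+\sum_l\|r_l\|^2\sum_{h\ne l}\|\delta_h\|^2 .$$
By (S.6), (S.7) and (S.9), the first sum has expectation $\lesssim p^2\kappa(g)/(nf^2)$. By (S.8), (S.2) and (S.9), the second has expectation $\lesssim(p/n)\{p\kappa(g)/f^2\}(1+p/n)$. Hence $ET_3^2\lesssim\kappa(g)(p^2/n^2)\Lambda_y$.

This proves the bound in (a). Both $T_1$ and $T_2$ have design mean zero, and $T_3=0$ when all $B_h=0$. This gives the unbiasedness.

For (b), each of $\hat\beta_{(1)}$ and $\hat\beta_{(2)}$ has the distribution of $\hat\beta$. Given the coins, $\hat\beta_{(2)}$ is independent of the heads strata. By (S.1) and (S.5),
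$$E\{(\hat\beta_{(2)}-\beta)^T(X_{(1)}-\hat X_{(1)})\}^2\lesssim(N/f)(p/n).$$
The other term is handled in the same way. ∎

### S2. Covariances that the sample cannot detect

The lower bounds use within-stratum covariances that have large row sums but are small on the pairs likely to be sampled. We obtain them by convex duality, in the spirit of Donoho (1994).

Say that the design has *property* $P(\eta,v)$ if there are numbers $d_h\in[0,1]$ with $\eta v\le\sum_hd_h^2\le v$, sets $U_h^\circ\subset U_h$ with $|U_h^\circ|\ge\eta N_h$, and vectors $a_i,b_i$ ($i\in U_h^\circ$) of squared length at most $1/\eta$, such that the matrices $W_h=(a_i^Tb_j)_{i,j\in U_h^\circ}$ satisfy
$$W_h\mathbf 1=\frac{d_h}f\mathbf 1,\qquad\sum_{i,j\in U_h^\circ}\pi_{ij}(W_h)_{ij}^2\le\frac{d_h^2}{\eta v}.\tag{S.10}$$

**Lemma 1.** *Assume* (A1) *and $\kappa\ge3$.*

(i) *Under* (A5), *$P(\eta,\kappa/3)$ holds with $\eta>0$ depending only on $k$.*

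(ii) *If $\kappa\ge\varepsilon n$, then $P(\eta,\kappa/3)$ holds with $\eta>0$ depending only on $k$ and $\varepsilon$.*

*Proof.* Put $v=\kappa/3$. Call symmetric weights on $U_h$ admissible if $\sum_j\pi_{ij}g_{ij}^2\le vN_h^3$ for every $i$. Let $\phi_h\in[0,1]$ be the infimum of $\|B_h\|/N_h$ over admissible weights. By (2.3), $\kappa\le1+v+\sum_h\phi_h^2$, so $\sum_h\phi_h^2\ge v$.

When $d_h=0$, we take $U_h^\circ=U_h$ and zero vectors. Below, $M=N_h$, $J$ is the all-ones matrix, $\circ$ is the entrywise product and $\langle\cdot,\cdot\rangle$ is the trace inner product.

(i) Choose $d_h\in[0,\phi_h]$ with $\sum_hd_h^2=v$, and consider a stratum with $d_h>0$.

Suppose first that $M\le k$. If all $\pi_{ij}\ge1/v$, then $g_{ij}=1/\pi_{ij}$ is admissible and $\phi_h=0$, a contradiction. Hence $\pi_{ij}<1/v$ for some pair, which can be taken distinct because $\pi_{ij}\le\pi_i$. Let $U_h^\circ=\{i,j\}$, and let $W_h$ have zero diagonal and off-diagonal entries $d_h/f$. Here $f\asymp1$, so all requirements hold.

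Now suppose that there is a transitive group. Put $\bar\pi_{ij}=\min_\gamma\pi_{\gamma i,\gamma j}$, so that $\pi_{ij}/k\le\bar\pi_{ij}\le\pi_{ij}$. Among symmetric matrices invariant under the group, consider the compact convex sets
$$\mathcal W=\{W:\operatorname{tr}|W|\le M\},\qquad\mathcal G=\Big\{g:\sum_{i,j}\bar\pi_{ij}g_{ij}^2\le vM^4,\ g_{ij}=0\text{ if }\bar\pi_{ij}=0\Big\},$$
where $|W|=(W^2)^{1/2}$. For $g\in\mathcal G$, transitivity shows that the weights $g_{ij}\bar\pi_{ij}/\pi_{ij}$, with $0/0=0$, are admissible. Hence $\|J-\bar\pi\circ g\|\ge\phi_hM$. Spectral projections of this matrix are invariant, and a suitable multiple of one of them is a $W\in\mathcal W$ with $\langle J-\bar\pi\circ g,W\rangle\ge\phi_hM^2$. By the minimax theorem, a single $W\in\mathcal W$ works for all $g\in\mathcal G$. Minimizing over $g$ gives
$$\langle J,W\rangle-v^{1/2}M^2\Big(\sum_{i,j}\bar\pi_{ij}W_{ij}^2\Big)^{1/2}\ge\phi_hM^2 .$$
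By invariance, $W\mathbf 1=wM\mathbf 1$ for a scalar $w$. Thus $w\ge\phi_h$ and $\sum_{i,j}\pi_{ij}W_{ij}^2\le kw^2/v$. The diagonal of $|W|$ is constant, and hence at most one. The factorization $W=\{\operatorname{sign}(W)|W|^{1/2}\}|W|^{1/2}$ therefore represents $W$ by vectors of length at most one. Take $U_h^\circ=U_h$, and multiply $W$ by $d_h/(fwM)\lesssim1$.

(ii) Put $\varepsilon_1=(\varepsilon/6)^{1/2}$. At least $v-\varepsilon n/6\ge v/2$ strata have $\phi_h\ge\varepsilon_1$. Set $d_h=1$ in $\lceil v/2\rceil$ of them, and $d_h=0$ elsewhere. Fix a stratum with $d_h=1$, and put $\delta=\varepsilon_1^2/24$ and $t=\varepsilon_1\delta/4$. If $M<4/t$, use the two-unit construction above. Assume now that $M\ge4/t$.

Write $\|B\|_\square=\max_{u,w\in[-1,1]^M}u^TBw$. Grothendieck's factorization theorem (see Tropp (2009)) states that $B=D_1QD_2$, where $D_1$ and $D_2$ are nonnegative diagonal matrices with $\operatorname{tr}D_1^2=\operatorname{tr}D_2^2=1$, and $\|Q\|\le2\|B\|_\square$. We use it to discard rows and columns, as in Le, Levina and Vershynin (2017).

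Let $g$ be symmetric with $\sum_{i,j}\pi_{ij}g_{ij}^2\le\delta vM^4$, and factor $B=J-\pi\circ g$. At most $3\delta M$ indices $i$ have $\sum_j\pi_{ij}g_{ij}^2>vM^3$ or $\max\{(D_1)_{ii}^2,(D_2)_{ii}^2\}>1/(\delta M)$. Setting $g$ to zero in those rows and columns gives admissible weights, and replaces at most $6\delta M^2$ entries of $B$ by ones. Hence
$$\varepsilon_1\le\phi_h\le\frac{2\|B\|_\square}{\delta M^2}+(6\delta)^{1/2},$$
so $\|B\|_\square\ge tM^2$.

Apply the minimax theorem again, now with the symmetric matrices in the convex hull of $\{uw^T:u,w\in[-1,1]^M\}$. Such a matrix has entries in $[-1,1]$ and is represented by vectors of length at most one. We obtain one with
$$\langle J,W\rangle\ge tM^2,\qquad\sum_{i,j}\pi_{ij}W_{ij}^2\le1/(\delta v).$$
Let $U_h^\circ$ maximize $\sum_{i,j\in G}W_{ij}-tM|G|/2$ over $G\subset U_h$. The maximum is at least $tM^2/2$, so $|U_h^\circ|\ge(t/2)^{1/2}M$. Deleting a unit $i\in U_h^\circ$ cannot increase the objective, so
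$$2\sum_{j\in U_h^\circ}W_{ij}\ge tM/2-1\ge tM/4 .$$
Restrict $W$ to $U_h^\circ$, and rescale each row to have sum $1/f$. The scaling factors are bounded in terms of $k$ and $\varepsilon$. ∎

### S3. Lower bounds

We use a form of the van Trees inequality (Gill and Levit (1995)). Let $\theta$ have density $\lambda(\theta)=15(1-\theta^2/\vartheta^2)^2/(16\vartheta)$ on $[-\vartheta,\vartheta]$. Its Fisher information is $10/\vartheta^2$.

**Lemma 2.** *Let $O$ be independent of $\theta$. Given $(\theta,O)$, let $Z$ be centered Gaussian with a nonsingular covariance matrix $\Gamma$ that is smooth in $\theta$. Let $\ell$ be its score for $\theta$, with $E\ell^2<\infty$. Then, for any square-integrable $\psi$ and any $T=T(O,Z)$,*
$$E(T-\psi)^2\ge\frac{[E\{\psi(\ell+\lambda'/\lambda)\}]^2}{E\ell^2+10/\vartheta^2}.$$

*Proof.* Because $\lambda$ vanishes at the endpoints, $E(\ell+\lambda'/\lambda\mid O,Z)=0$. The denominator is $E(\ell+\lambda'/\lambda)^2$. Apply the Cauchy–Schwarz inequality to $(\psi-T)(\ell+\lambda'/\lambda)$. ∎

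With $\dot\Gamma=\partial\Gamma/\partial\theta$, recall the Gaussian identities
$$E(\ell^2\mid\theta,O)=\tfrac12\|\Gamma^{-1/2}\dot\Gamma\Gamma^{-1/2}\|_F^2,\qquad E\{(u^TZ)(w^TZ)\ell\mid\theta,O\}=u^T\dot\Gamma w.\tag{S.11}$$
For fixed $\dot\Gamma$, replacing $\Gamma$ by a smaller positive-definite matrix cannot decrease the first expression.

In the rest of this section, $\vartheta=1$, and constants may also depend on $\eta$. Given $\theta$, let $\xi_h$ and $\xi_h'$ be jointly Gaussian standard normal vectors with cross-covariance $\theta I$, independently over $h$. Let $o_h,o_h',e_i,e_i'$ be further independent $N(0,1)$ variables.

**Lemma 3.** *Under* (A1), *$\omega\lesssim\kappa/n$. If $P(\eta,v)$ also holds, then $1+n\omega\gtrsim v$.*

*Proof.* The denominator in (3.1) equals $nf^{-3}\sum_iy_i^4$. Consider
$$\hat V=\sum_h\sum_{i,j\in S_h}\{(\pi_i\pi_j)^{-1}-g_{ij}\}y_iy_j .$$
Its bias is $\sum_h\sum_{i,j}(B_h)_{ij}y_iy_j$. By the Cauchy–Schwarz inequality, the squared bias is at most $\kappa(g)\sum_hN_h^3\sum_{i\in U_h}y_i^4$. Its variance is at most a constant times
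$$\sum_i\pi_i^{-3}y_i^4+\sum_h\sum_{i,j\in U_h}\pi_{ij}g_{ij}^2y_i^2y_j^2\lesssim\kappa(g)f^{-3}\sum_iy_i^4 .$$
This proves the first claim.

For the second claim, we may assume that $v$ exceeds a large constant. Let $y_i=d_h^{1/2}(a_i^T\xi_h+b_i^T\xi_h'+e_i)$ for $i\in U_h^\circ$, and $y_i=0$ otherwise. Apply Lemma 2 with $O=S$, and with $Z$ the sampled values in parentheses. Then $\Gamma\succeq I$, and (S.10) and (S.11) give $E\ell^2\lesssim1$.

The function $\psi=E\{V(y)\mid\theta\}$ is affine in $\theta$, with slope
$$-2\sum_hd_h\Big\{\frac{|U_h^\circ|d_h}f-\sum_{i,j}\frac{\pi_{ij}(W_h)_{ij}}{\pi_i\pi_j}\Big\}.$$
The first term in braces is $\gtrsim d_h/f^2$. Because $\sum_{i,j\in U_h}\pi_{ij}=n_h^2$, the second is $O(d_hf^{-2}v^{-1/2})$. Hence $E(\hat V-\psi)^2\gtrsim v^2/f^4$ for every estimator $\hat V$.

The contribution of stratum $h$ to $V(y)$ is at most $k^2f^{-1}\sum_{i\in U_h}y_i^2$. By independence given $\theta$, it follows that $E\{V(y)-\psi\}^2\lesssim v/f^4$. Thus $E\{\hat V-V(y)\}^2\gtrsim v^2/f^4$. Finally, $E\sum_iy_i^4\lesssim v/f$, so $\omega\gtrsim v/n$. ∎

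**Lemma 4.** *Assume* (A1) *and $1\le p\le n$. Then $R_p^{\rm frame}\gtrsim p/n$. If $P(\eta,v)$ also holds, then $R_p\gtrsim\min(1,vp^2/n^2)$, and the conclusion of Theorem* 2(c) *holds with $\rho=vp^2/n^2$.*

*Proof. Step 1: the populations.* Let $p_0=\max(1,\lfloor c_1p\rfloor)$, where $c_1$ is a small constant, and let $L=\lfloor H/p_0\rfloor\asymp n/p$. Order the strata by decreasing $d_h$, and divide the first $p_0L\ge H/2$ of them into $p_0$ consecutive groups of $L$ strata. Let $\bar d_j$ be the smallest $d_h$ in group $j$. Shrink the vectors $a_i$ so that (S.10) holds with $\bar d_j$ throughout that group. Let $G_j$ be the union of the sets $U_h^\circ$ in the group.

For $i\in U_h^\circ\subset G_j$, define
$$z_i=b_i^T\xi_h'+o_h'+e_i',\qquad t_i=\alpha_j+a_i^T\xi_h+o_h+e_i,\qquad y_i=\bar d_j\,t_iz_i .$$
All other $y_i$ are zero. Covariate $j\le p_0$ equals $\gamma_jz_i$ on $G_j$ and zero elsewhere, where $\gamma_j^2=N/\sum_{i\in G_j}Ez_i^2\lesssim p_0$. The remaining $p-p_0$ covariates are independent standard normal noise.

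Fix $(\alpha,\theta)$. Then $\Sigma=I$, and $E\|x_i\|^2\le2p$ if $p_0\ge2$ and $c_1$ is small. Polynomials of degree at most two in Gaussian variables satisfy $\|\cdot\|_8\le7\|\cdot\|_2$ (Janson (1997, Chap. 5)), so the population is then in $\mathcal P_p$. Centered Gaussian third moments vanish, so $\beta_j=\bar d_j\alpha_j/\gamma_j$ for $j\le p_0$, and the other coefficients are zero. Consequently,
$$\psi:=\hat Y^*-\hat Y_{\rm ht}=\sum_j\bar d_j\alpha_jD_j,\qquad D_j=\sum_{i\in G_j}z_i-\sum_{i\in S\cap G_j}z_i/\pi_i .$$
Give the $\alpha_j$ independent $N(0,\tau^2)$ priors, where $\tau\ge1$. Approximating $\hat Y^*$ is equivalent to estimating $\psi$.

*Step 2: the frame bound.* For this step only, use the construction with $U_h^\circ=U_h$, $a_i=b_i=0$, $\bar d_j=1$ and $\tau=1$. This needs no property of the design beyond (A1), and $E\|x_i\|^2\le2p$ now also holds when $p_0=1$. Given $S$, all covariates and the sampled $t_i$, the $\alpha_j$ are independent with variances at least $1/(1+kL)$. Also,
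$$ED_j^2\ge\sum_{i\in G_j}(\pi_i^{-1}-1)\gtrsim L/f^2 .$$
The Bayes risk is therefore $\gtrsim p/f^2$, whereas the prior mean of $\Lambda_y$ is $\lesssim n/f^2$. Hence $R_p\ge R_p^{\rm frame}\gtrsim p/n$.

This also proves the claim for $R_p$ when $v\le C_0L$, for any constant $C_0$. Assume from now on that $v>C_0L$, with $C_0$ large. Because $\eta v\le H$, we then have $p_0\ge2$. The ordering of the strata gives $\eta v/2-L\le L\sum_j\bar d_j^2\le v$, so
$$\sum_j\bar d_j^2\asymp v/L.\tag{S.12}$$

*Step 3: the information about $\theta$.* Let $O$ contain $S$, the noise covariates and any randomization. For each $j$, let $Z$ contain the vectors $t_S$ and $z_S$ of values on $S\cap G_j$, and the sum $z_+=\sum_{i\in G_j\setminus S}z_i$. We omit $z_+$ if the sum is empty. Every totals-only estimator is a function of $(O,Z)$. Given $(\theta,O)$, the groups are independent and Gaussian.

Fix a group $j$. Put $m=|S\cap G_j|$, $l_h=|U_h^\circ\setminus S|$ and $Q=\sum_hl_h^2$, where the sum is over the group. Each $U_h^\circ$ meets $S$ with probability $\gtrsim1$, and $P(l_h>0)\ge1/k$. Because $l_h\ge\eta N_h-k$, every positive $l_h$ is $\gtrsim1/f$. A binomial $(L,c)$ variable $B$ has $E(1+B)^{-1}\le1/(cL)$. Therefore,
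$$E(1+m)^{-1}\lesssim1/L,\qquad E\{Q^{-1}1(Q>0)\}\lesssim f^2/L.\tag{S.13}$$
Let $W_S$ be the restriction of the block-diagonal matrix $\operatorname{diag}(W_h)$ to $S\cap G_j$. It has at most $k$ nonzero entries in each row, and
$$E\|W_S\|_F^2\lesssim L\bar d_j^2/v.\tag{S.14}$$

Keeping only the contributions of $\alpha_j$, $o_h'$ and the sampled $e_i$ and $e_i'$, we obtain
$$\begin{aligned}\operatorname{var}(u^Tt_S+w^Tz_S+sz_+\mid\theta,O)&\ge\tau^2(\mathbf 1^Tu)^2+\|u\|^2+\|w\|^2+\sum_h(\mathbf 1^Tw_h+sl_h)^2\\&\gtrsim u^T(I+\tau^2J)u+\|w\|^2+s^2Q .\end{aligned}\tag{S.15}$$
Here $w_h$ is the part of $w$ in stratum $h$, which has at most $k$ entries. The only covariances that depend on $\theta$ are
$$\operatorname{cov}(t_S,z_S)=\theta W_S,\qquad\operatorname{cov}(t_S,z_+)=\theta\{(\bar d_j/f)\mathbf 1-W_S\mathbf 1\}.$$
Now use (S.11), (S.15), $\mathbf 1^T(I+\tau^2J)^{-1}\mathbf 1\le\tau^{-2}$, and the fact that $Q\ge1$ when $Q>0$. The information in the group is at most a constant times
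$$\|W_S\|_F^2+\frac{\bar d_j^2\,1(Q>0)}{f^2\tau^2Q}.$$
By (S.12)–(S.14),
$$E\ell^2\lesssim1+\frac v{\tau^2L^2}.\tag{S.16}$$

*Step 4: the numerator in Lemma 2.* Let $\hat\alpha_j=E(\alpha_j\mid\theta,O,Z)$. It equals $u^Tt_S$ plus a linear function of $(z_S,z_+)$, for some $u=u(\theta,O)$. Let $\sigma^2$ be the conditional variance of $\alpha_j-\hat\alpha_j$. Orthogonality gives
$$\sigma^2=\operatorname{cov}(\alpha_j-\hat\alpha_j,\alpha_j\mid\theta,O)=\tau^2(1-\mathbf 1^Tu).$$
If $m\ge1$, the sample mean of $t_i-\alpha_j$ has variance $\lesssim1/m$, so $\sigma^2\le\tau^2/(1+c\tau^2m)$ for a constant $c>0$. By the first line of (S.15) without its $\alpha_j$ term, $\sigma^2\ge\|u\|^2$. Consequently,
$$\mathbf 1^Tu\gtrsim1(m\ge1),\qquad\|u\|^2\lesssim(1+m)^{-1}.$$
Let $\pi_S^{-1}$ be the vector of the sampled $1/\pi_i$. By (S.11),
$$E(\alpha_jD_j\ell\mid\theta,O)=E(\hat\alpha_jD_j\ell\mid\theta,O)=(\bar d_j/f)\,\mathbf 1^Tu-u^TW_S\pi_S^{-1}.$$
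The first term has expectation $\gtrsim\bar d_j/f$. By (S.13) and (S.14), the second has expected absolute value $\lesssim\bar d_j/(fv^{1/2})$. For large $C_0$, (S.12) thus gives $E(\psi\ell)\gtrsim v/(Lf)$. Also, $E(\psi\mid\theta)=0$. Lemma 2 and (S.16) now yield, for every totals-only estimator $T$,
$$E(T-\hat Y^*)^2\gtrsim\frac v{f^2}\min\Big(\frac v{L^2},\tau^2\Big).\tag{S.17}$$

*Step 5: conclusion.* The prior mean of $\Lambda_y$ is $\lesssim\tau^2v/f^2$. Taking $\tau=1$ proves the bound for $R_p$.

Suppose next that $\rho\asymp v/L^2$ is large, so that $v>C_0L$, and take $\tau^2=v/L^2$. The oracle residuals are $\bar d_j(t_i-\alpha_j)z_i$. Averaging over the prior, we therefore have
$$E(\hat Y^*-Y)^2\lesssim v/f^2,\qquad E(\hat Y_{\rm ht}-Y)^2\lesssim\rho v/f^2 .$$
By (S.17) and the triangle inequality, $E(T-Y)^2\gtrsim\rho v/f^2$. Hence (3.3) holds on average over the prior, and so it holds for some $(\alpha,\theta)$. ∎

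### S4. Proofs of Theorems 2 and 3

Theorem 1 and the bound for $\hat Y_{\rm ht}$ give
$$R_p\lesssim\min(1,\ p/n+\kappa p^2/n^2),\qquad R_p^{\rm frame}\lesssim p/n.\tag{S.18}$$
Lemma 3 gives $n/\nu=\max(1,n\omega)\lesssim\kappa$.

Suppose that $\kappa<3$. Then $n/\nu\asymp1$, and the stated rates follow from (S.18) and the frame bound in Lemma 4. In Theorem 3(a), this case forces $n\lesssim\nu_0$. In both theorems $\rho$ is bounded, so the claim (3.3) is vacuous for large $C$.

Suppose that $\kappa\ge3$. Under (A5), Lemma 1(i) allows us to apply Lemmas 3 and 4 with $v=\kappa/3$. This proves Theorem 2. If instead $\nu\le\nu_0$, then $n/\nu_0\lesssim\kappa\lesssim n$. Lemmas 1(ii) and 4, together with (S.18), prove Theorem 3(a).

For Theorem 3(b), if $\nu$ does not tend to infinity, apply (a) along a subsequence on which it is bounded. Conversely, let $\nu\to\infty$. If $\kappa\ge\varepsilon n$ along a subsequence, Lemmas 1(ii) and 3 would make $\nu$ bounded there. Hence $\kappa=o(n)$. For $p=\lfloor n^{1/2}(n/\kappa)^{1/4}\rfloor$, (S.18) gives $R_p\to0$. ∎

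### S5. Proof of Theorem 4

Choose $\vartheta$ such that $\vartheta(\log n)^{1/2}\to0$ and $\vartheta p/n^{1/2}\to\infty$. Let $\theta$ have density $\lambda$, and let $\beta\sim N(0,I/p)$ independently. Denote the $n\times p$ matrix of sampled covariates by $\mathbf X$, and the sampled responses by $\mathbf y=\mathbf X\beta+\epsilon$. Put $D=(\hat X_{\rm ht}-X)/M$.

By exchangeability within blocks, the sampled values and the block totals are jointly independent of $S$, and their distribution does not depend on the design. Gaussian regression within each block gives
$$D=\mathbf X^T(a_1,\ldots,a_n)^T+w^{1/2}\xi,\qquad w=\sum_ha_h(1-a_h),$$
where $\xi\sim N(0,I_p)$ is independent of $(\theta,\beta,\mathbf X,\epsilon)$. Because $\hat Y_{\rm ht}-Y=M\beta^TD$ and $Ea_h=a$, we have $E(\hat Y_{\rm ht}-Y)^2=M^2na$. Theorem 1(b), applied to one-per-stratum sampling, gives $E(\hat Y_{\rm split}-Y)^2\lesssim M^2p$. This proves the second claim.

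Put $a'=a(1-a)$, $Z_2=(D-a\mathbf X^T\mathbf 1)/(na')^{1/2}$ and $\psi=\beta^TZ_2$. Then
$$\beta^TD=(na')^{1/2}\psi+a\mathbf 1^T\mathbf y-a\mathbf 1^T\epsilon .$$
It suffices to show that the Bayes risk for $\psi$, given $(\mathbf X,\mathbf y,Z_2)$, is at least $1-o(1)$. The triangle inequality then bounds the lower limit in the theorem below by $\{(1-a)^{1/2}-a^{1/2}\}^2\ge1-2a^{1/2}$.

With probability tending to one, no $a_h$ is truncated. In that case $w=w_0+O_p(\vartheta n^{1/2})$, where $w_0=n(a'-\theta^2)$. The total variation distance between $N(0,wI_p)$ and $N(0,w_0I_p)$ is $O(p^{1/2}|w/w_0-1|)$, which tends to zero in probability. Up to an error $o(1)$ in total variation, we may therefore use the model
$$(na')^{1/2}Z_2=\theta\mathbf X^T\epsilon+w_0^{1/2}\xi .$$
In this model, $E\psi^4$ is bounded. A limiting lower bound for the Bayes risk thus transfers to the original model: truncate both $\psi$ and its estimator at a fixed level, let $n\to\infty$, and then let the level grow.

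Put $G=\mathbf X^T\mathbf X$. With probability tending to one, $\|G/n-I\|\le5(p/n)^{1/2}$ (Davidson and Szarek (2001)). Condition on such an $\mathbf X$, and put $Z_1=p^{1/2}G^{-1}\mathbf X^T\mathbf y$. The least squares residuals are independent of $(\theta,\beta,Z_1,Z_2)$ and can be ignored. Given $\theta$, the vector $Z=(Z_1^T,Z_2^T)^T$ is centered Gaussian with
$$\Gamma=\begin{pmatrix}I+pG^{-1}&\theta sI\\ \theta sI&I+\theta^2(G-nI)/(na')\end{pmatrix},\qquad s=\Big(\frac p{na'}\Big)^{1/2}.$$
Uniformly in $\theta$, and in spectral norm,
$$\Gamma=I+o(1),\qquad\dot\Gamma=s\begin{pmatrix}0&I\\I&0\end{pmatrix}+o(s).$$
Moreover, $E(p^{1/2}\beta\mid\theta,Z)=(I,0)\Gamma^{-1}Z$ and $E(\psi\mid\theta)=0$. By (S.11),
$$E\ell^2=ps^2\{1+o(1)\},\qquad E(\psi\ell)=p^{-1/2}E\operatorname{tr}\{(I,0)\Gamma^{-1}\dot\Gamma(0,I)^T\}=p^{1/2}s\{1+o(1)\}.$$
Because $\vartheta^{-2}=o(ps^2)$, Lemma 2 gives the required bound $1-o(1)$. ∎
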